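\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}
\title{Private Information Retrieval from Large Libraries with Partially Known Uncoded Prefetching: Multiple Demands and a Logarithmic Message Length Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) in the model of Wei, Banawan and Ulukus. There are $N\geq2$ non-colluding databases that replicate $K$ messages. The user prefetches an uncoded fraction $\frac rN$ of every message from each database, and a database knows only the part that it supplied. We let the user request $P$ messages at once, in the nontrivial range $r\leq\frac1N$. We construct a scheme with download cost $\frac{N}{N-1}(1-r)^2$ per requested bit for all $K$ and $P$. No single-round scheme, linear or not, improves on it by more than a factor $1+\frac{2P}{K}$. We then find how long the messages must be. Fix $N$, $P$ and $0<r<\frac1N$, divide each message into $F$ packets for caching, and let $K\to\infty$. If $F/\log K\to\infty$, the optimal cost tends to $\frac{N}{N-1}(1-r)^2$. If $F/\log K\to0$, it tends to a value that is larger by exactly $\frac{r(1-Nr)}{N-1}$ and is attained by memory-sharing. For every target cost strictly between these limits, the minimum message length is $\Theta(\log K)$ bits, whereas the original scheme uses a length exponential in $K$. Both lower bounds extend to multiround schemes when the number of packets is fixed and their length grows.
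\end{abstract}

\section{Introduction}

A device that will later fetch files from a public library can prepare by storing small pieces of all of them. These pieces shorten the later download. If the servers do not know which pieces were stored, the pieces also help to hide which files are fetched. This paper asks how large the second benefit can be, whether it survives when several files are fetched together, and how finely the files must be divided to obtain it.

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ non-colluding databases, none of which may learn its index. Sun and Jafar \cite{sj} showed that the least download per retrieved bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$, which tends to $\frac N{N-1}$. This limit is insensitive to three changes in the problem. It is attained with messages of only $N-1$ bits \cite{shah,tsc}. It remains the limit when $P\ll K$ messages are requested together \cite{mpir}. It cannot be lowered by using several rounds \cite{multiround}.

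Tandon \cite{tandon} added a cache holding a fraction $r$ of the library, and proved that a cache known to all databases only multiplies the cost by $1-r$. Hidden side information does better. Side information made of whole messages is treated in \cite{kadhe,chen} for one demand and in \cite{shariat,li} for several. Reference \cite{unknown} treats a hidden uncoded fraction of every message, and \cite{seo} gives schemes that cache random linear combinations.

The closest work is that of Wei, Banawan and Ulukus \cite{wbu}, in which each database supplies, and therefore knows, one $N$th of an uncoded cache. For one demand, they give upper and lower bounds that differ by at most $\frac5{32}$. The bounds agree for $K=3$ and at very low and very high caching ratios. For $r\leq\frac1N$, their scheme costs at most $\frac{N}{N-1}(1-r)^2$. This parabola lies below the chord that joins its endpoints, so the scheme beats memory-sharing between $r=0$ and $r=\frac1N$ even in a very large library. However, for fixed $0<r<\frac1N$ its message length is exponential in $K$, and it spends all the hidden bits on one demand.

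In this work, we examine the three changes above in the model of \cite{wbu}, with $r\leq\frac1N$. First, we attain the parabola for any number $P$ of simultaneous demands from the same cache, and prove that it is asymptotically optimal when $P/K\to0$. Second, we show that message length matters here, unlike in classical PIR. For fixed $N$, $P$ and $0<r<\frac1N$, a length of order $\log K$ suffices to come within any fixed distance of the parabola. With length $o(\log K)$, no scheme does asymptotically better than the chord. Hence the exponential length in \cite{wbu} can be reduced to a logarithmic one and no further. Third, we extend both lower bounds to multiround schemes with a fixed number of long packets.

Several of our tools come from elsewhere. The scheme mixes messages by an MDS matrix as in \cite{mpir}. It gives each message its own axis in a grid, as array codes for distributed storage do with nodes \cite{zigzag,yebarg}. We shorten it with a code of large distance, following \cite{rawat}. The first converse uses the principal partition of a polymatroid \cite{fujishige} and the monotonicity of submodular minimizers \cite{topkis}. The second rests on a set-pair inequality in the spirit of Bollob\'as \cite{bollobas}, which we prove by a maximality argument of the kind used for spread families \cite{alwz}. The multiround extension uses information densities \cite{han}.

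\section{System Model}

There are $N\geq2$ non-colluding databases. Each stores $K$ independent messages $W=(W_1,\dots,W_K)$ of $L$ uniform bits. Every message is cut into $F$ packets of $b=L/F$ bits. We index the packets by $E=[K]\times[F]$, where $[K]=\{1,\dots,K\}$, and write $W_C$ for the packets in $C\subseteq E$. Logarithms are binary.

In the \emph{prefetching phase}, the user draws disjoint random sets $\HH_1,\dots,\HH_N\subseteq E$, each containing exactly $\frac{rF}{N}$ packets of every message. Thus $r$ is rational, and we call $F$ \emph{admissible} if $\frac{rF}N$ is an integer. Database $n$ supplies the packets in $\HH_n$ and sees no other set. The cache is $Z=W_\HH$, where $\HH=\bigcup_n\HH_n$. The user may choose any distribution for these sets that does not depend on the demand. A public random relabeling of the packets makes it uniform, as in \cite{wbu}. We put
\begin{align}
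\beta=1-\frac1N,\qquad r'=\beta r,
\end{align}
so that $r'F$ cached packets of every message are hidden from each database.

In the \emph{retrieval phase}, the user wants the messages in a set $\PP\subseteq[K]$ of size $P$, that is, the packets in $E_\PP=\PP\times[F]$. It sends a query $Q_n^{[\PP]}$ to database $n$. The queries and the sets $\HH_{1:N}$ are jointly independent of $W$. The answer $A_n^{[\PP]}$ is an arbitrary function of the query and $W$. Privacy requires that, for all $n$, $\PP$ and $\PP'$,
\begin{align}\label{privacy}
(Q_n^{[\PP]},A_n^{[\PP]},W,\HH_n)\sim(Q_n^{[\PP']},A_n^{[\PP']},W,\HH_n),
\end{align}
where $\sim$ denotes equality in distribution. The scheme is \emph{$\delta$-reliable} if, for every $\PP$,
\begin{align}\label{reliability}
H\big(W_{E_\PP}\mid Z,\HH_{1:N},Q_{1:N}^{[\PP]},A_{1:N}^{[\PP]}\big)\leq\delta PL.
\end{align}
Its cost is the download per requested bit,
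\begin{align}
D=\frac1{PL}\sum_{n=1}^NH\big(A_n^{[\PP]}\big).
\end{align}

A number is achievable if, for every $\delta>0$, some $\delta$-reliable scheme has at most that cost. We write $D^*(r)$ for the infimum of the achievable numbers, and $D_F^*(r)$ for the infimum when $F$ is prescribed and $b$ is free. The problem of \cite{wbu} is the case $P=1$, $F=L$. All our schemes have zero error.

For $r\geq\frac1N$, the cost $1-r$ of fetching only the missing bits is achievable (Section~\ref{parameters}). We therefore assume $0\leq r\leq\frac1N$ from now on.

\section{Main Results}

Our results involve a parabola and its chord over $[0,\frac1N]$,
\begin{align}
\bar D(r)=\frac{N(1-r)^2}{N-1},\qquad
\hat D(r)=\frac{N-(2N-1)r}{N-1}=\bar D(r)+\frac{r(1-Nr)}{N-1}.
\end{align}
As in \cite{wbu}, an outer bound is an achievability result and an inner bound is a converse.

\begin{theorem}[Outer bound]\label{thm1}
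For all $1\leq P\leq K$, we have $D^*(r)\leq\bar D(r)$.
\end{theorem}

Theorem~\ref{thm1} is proved in Section~\ref{achievability}. The case $P=1$ is due to \cite{wbu}.

\begin{theorem}[Inner bound]\label{thm2}
For all $1\leq P\leq K$,
\begin{align}\label{inner}
D^*(r)\geq\frac{N(1-r)^2}{N-1+N(1-r)P/K}.
\end{align}
\end{theorem}

Theorem~\ref{thm2} is proved in Section~\ref{converse1}. Since $\frac N{N-1}\leq2$, the two theorems give the following.

\begin{corollary}[Optimal tradeoff for large libraries]\label{cor1}
We have $\bar D(r)/(1+\frac{2P}K)\leq D^*(r)\leq\bar D(r)$. In particular, $D^*(r)\to\bar D(r)$ whenever $P/K\to0$, even if $P$ grows with $K$.
\end{corollary}

We next restrict the number of packets.

\begin{theorem}[Outer bounds for short messages]\label{thm3}
Fix $N$, $P$ and $0<r<\frac1N$. Let $K\geq\max(P,2)$, and let $F$ be admissible. The constants $\kappa$ below do not depend on $K$, $F$ or $L$.
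\begin{enumerate}
\item[(a)] $D_F^*(r)\leq\hat D(r)$.
\item[(b)] For every $\epsilon>0$ there is $\kappa$ such that, if $F\geq\kappa\log K$ and $b\geq\kappa$, some zero-error scheme has cost at most $\bar D(r)+\epsilon$.
\item[(c)] For $P=1$ there is $\kappa$ such that, if $F=L\geq\kappa\log K$, some zero-error scheme that downloads only binary sums has cost at most $\bar D(r)+\kappa\sqrt{\log(KL)/L}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Inner bound for short messages]\label{thm4}
For all $1\leq P\leq K$ and all admissible $F$,
\begin{align}\label{inner_short}
D_F^*(r)\geq\hat D(r)-6\lfloor K/P\rfloor^{-\frac1{2PF+2}}.
\end{align}
\end{theorem}

These theorems are proved in Sections~\ref{achievability} and~\ref{converse2}, respectively. Together they place the transition from the chord to the parabola at $F$ of order $\log K$.

\begin{corollary}[Logarithmic threshold]\label{cor2}
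Fix $N$, $P$ and $0<r<\frac1N$, and let $F=F(K)$ be admissible. Then
\begin{align}
\lim_{K\to\infty}D_F^*(r)=
\begin{cases}
\hat D(r),&\text{if } F/\log K\to0,\\
\bar D(r),&\text{if } F/\log K\to\infty.
\end{cases}
\end{align}
For every fixed $D$ with $\bar D(r)<D<\hat D(r)$, the least message length of a zero-error scheme with cost at most $D$ is $\Theta(\log K)$ bits.
\end{corollary}

\begin{Proof}
The first limit follows from Theorems~\ref{thm3}(a) and~\ref{thm4}, and the second from Theorems~\ref{thm2} and~\ref{thm3}(b). If a zero-error scheme has cost at most $D<\hat D(r)$, then \eqref{inner_short} and $L\geq F$ give
\begin{align}
2PL+2\geq\frac{\log\lfloor K/P\rfloor}{\log\big(6/(\hat D(r)-D)\big)}.
\end{align}
Conversely, Theorem~\ref{thm3}(b) with $\epsilon=D-\bar D(r)$ gives a scheme with $L=bF=O(\log K)$.
\end{Proof}

For example, at $N=2$ and $r=\frac14$ the limiting cost is $\frac54$ below the threshold and $\frac98$ above it.

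Finally, we allow the queries to depend on the cached values and on earlier answers. The precise model and the proof are in the Appendix.

\begin{theorem}[Multiround schemes with long packets]\label{thm5}
Fix $N$, $K$, $P$, $r$ and $F$. For any sequence of $\delta$-reliable multiround schemes with $b\to\infty$ and $\delta\to0$, the lower limit of the costs is at least the right-hand side of each of \eqref{inner} and \eqref{inner_short}.
\end{theorem}

\section{Achievable Scheme}\label{achievability}

In \cite{wbu}, the cache removes the interference from certain sums that contain the desired message. Different demands select different sums, and therefore need different cached bits. We instead spread every packet over several sums with a Reed--Solomon code. One set of interference-free sums then helps all the demands equally.

\subsection{Motivating Example: $N=2$ Databases and $r=\frac14$}

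Let $F=16\cdot3^{K-2}$. Each database returns $P$ symbols for every point $x$ of the grid $\ZZ_3^K$. Every line in direction $k$ carries two packets of message $k$. They are the coefficients of a linear polynomial, which is evaluated at the three points of the line. The answer at $x$ consists of $P$ linear combinations of the $K$ evaluations that meet there.

Call $x$ clean if $\sum_{k\in\PP}x_k=0$. For an undesired message, one third of the lines are entirely clean and the others have no clean point. The user fills the clean lines with the $2\cdot3^{K-2}$ packets cached from the other database. It fills the remaining lines in the same way at both databases. In contrast, every line of a desired message has exactly one clean point.

After the $P$ desired messages are separated and known terms and scalings are removed, such a line gives Table~\ref{tab}. The differences of the two columns determine $a_1+(a_2-a_3)z-a_4z^2$, and the clean point then gives $a_2$. Six downloaded symbols yield four packets, so the cost is $\frac34\cdot\frac64=\frac98$ for every $P$.

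\begin{table}[h]
\centering
\caption{One line of a desired message. The terms $v_1$, $v_2$ are unknown interference.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Point&DB1&DB2\\ \hline
$\alpha_0$ (clean)&$a_1+a_2\alpha_0$&$a_3\alpha_0+a_4\alpha_0^2$\\ \hline
$\alpha_1$&$a_1+a_2\alpha_1+v_1$&$a_3\alpha_1+a_4\alpha_1^2+v_1$\\ \hline
$\alpha_2$&$a_1+a_2\alpha_2+v_2$&$a_3\alpha_2+a_4\alpha_2^2+v_2$\\ \hline
\end{tabular}
\end{table}

\subsection{The General Scheme}

To obtain short messages, we use only $B$ directions and let messages share them. The scheme has $T$ parallel stages, each with its own assignment of messages to directions.

\begin{lemma}[Grid scheme]\label{grid}
Let $e,c\geq0$ and $B\geq P$ be integers, with $M=Ne+c\geq1$ and $w=(M-e)M^{B-1}$. Let $h_1,\dots,h_T:[K]\to[B]$ be maps such that any two distinct messages have equal images under at most $\gamma T$ of them. Suppose that $2^b>\max(M,B)$ and
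\begin{align}\label{conditions}
wT\leq(1-r)F\leq NwT\Big(1-\binom P2\gamma\Big),\qquad wT\Big(\frac cM+P\gamma\Big)\leq r'F.
\end{align}
Then there is a zero-error scheme with cost at most
\begin{align}\label{gridcost}
\frac{NTM^B}{F}=\frac{NwT}{F}\cdot\frac1{\beta+\frac c{NM}}.
\end{align}
\end{lemma}

\begin{Proof}
Regard packets as elements of $\mathbb F=\mathbb F_{2^b}$. Fix distinct nonzero $\alpha_0,\dots,\alpha_{M-1}\in\mathbb F$ and Vandermonde vectors $g_1,\dots,g_B\in\mathbb F^P$, any $P$ of which are independent. These and the maps $h_t$ are public. For $x\in\ZZ_M^B$, let $\ell_i(x)$ be the line through $x$ on which only coordinate $i$ varies.

\emph{Form of the queries and answers.} In stage $t$, message $k$ has $M-e$ slots on each line in direction $h_t(k)$, and so $w$ slots in all. The query to database $n$ names a packet of message $k$ for each slot. The packets on a line $\ell$ are the coefficients of a polynomial $f_{n,t,k,\ell}$ of degree less than $M-e$. The query also contains exponents $s_{n,t,i}\in\ZZ_{2^b-1}$ for $i\in[B]$. For each $t$ and $x$, the database returns
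\begin{align}
\sum_{i=1}^Bg_i\,\alpha_{x_i}^{s_{n,t,i}}\sum_{k:\,h_t(k)=i}f_{n,t,k,\ell_i(x)}(\alpha_{x_i})\ \in\ \mathbb F^P.
\end{align}
The total download is $NTPM^B$ packets, which gives \eqref{gridcost}.

\emph{Choice of the queries.} Call stage $t$ \emph{good} if $I_t=h_t(\PP)$ has $P$ elements. At most $\binom P2\gamma T$ stages are not good. In a good stage, call $x$ \emph{clean} if
\begin{align}
\sum_{i\in I_t}x_i\in\{0,\dots,c-1\}\pmod M.
\end{align}
A line whose direction is in $I_t$ has exactly $c$ clean points. In any other direction, a fraction $\frac cM$ of the lines are entirely clean and the rest have no clean point. The user proceeds as follows.
\begin{enumerate}
\item \emph{Labels:} Before prefetching, it labels the packets of each message by an independent, private, uniform permutation. It takes the $n$th block of $\frac{rF}N$ labels from database $n$. Steps 3 and 4 assign labels to slots by a fixed rule that depends on $\PP$.
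\item \emph{Exponents:} It draws independent uniform $s_{t,i}$. It sets $s_{n,t,i}=s_{t,i}+ne$ if stage $t$ is good and $i\in I_t$, and $s_{n,t,i}=s_{t,i}$ otherwise.
\item \emph{Undesired messages:} For $k\notin\PP$, mark a slot if its stage is good and either $h_t(k)\in I_t$ or its line is entirely clean. At most $wT(\frac cM+P\gamma)\leq r'F$ slots are marked. At database $n$, they receive distinct packets from $\HH\setminus\HH_n$. The other slots receive distinct uncached packets, in the same way at every database.
\item \emph{Desired messages:} For $k\in\PP$, the slots at each database receive distinct uncached packets, so that every uncached packet occurs in a good stage at some database.
\end{enumerate}
By \eqref{conditions}, each message has at least $wT$ uncached packets, and at least $(1-r)F/N$ slots in good stages at each database. Hence steps 3 and 4 can be carried out.

\emph{Privacy.} The exponents seen by database $n$ are independent and uniform. For each message, its slots hold $wT$ distinct labels outside the $n$th block. Given $\HH_n$, the packets named in these slots are therefore a uniform ordered sample without replacement from the packets outside $\HH_n$. These samples are independent across messages and of the exponents. This law does not depend on $\PP$, which proves \eqref{privacy}.

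\emph{Decoding.} Fix a good stage, and subtract the contributions of the marked slots. The remaining contribution of the undesired messages at $x$ is the same at every database, and it is zero if $x$ is clean. Multiply by the inverse of the matrix with columns $g_i$, $i\in I_t$. Fix $k\in\PP$ and a line $\ell$ in direction $i=h_t(k)$, and write $f_n=f_{n,t,k,\ell}$. For every $x\in\ell$ and every $n$, the user now knows
\begin{align}
\alpha_{x_i}^{s_{t,i}+ne}f_n(\alpha_{x_i})+v(x),
\end{align}
where $v(x)$ does not depend on $n$ and vanishes at the $c$ clean points.

Taking differences gives $f_n(z)-z^ef_{n+1}(z)$ at $M$ points, for each $n<N$. These polynomials have degree less than $M$, so the user recovers them. It thus knows $f_1(z)-z^{(N-1)e}f_N(z)$, and hence the lowest $(N-1)e$ coefficients of $f_1$. Since $M-e=(N-1)e+c$, only $c$ coefficients remain. The values of $f_1$ at the $c$ clean points determine them, because the evaluation points are distinct and nonzero. The differences then give $f_2,\dots,f_N$. All desired slots of good stages are decoded, and by step 4 they contain every missing packet.
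\end{Proof}

\subsection{Choice of Parameters}\label{parameters}

Put $\pi=\frac{Nr'}{1-r}$, which lies in $[0,1]$ for $r\leq\frac1N$. Note that
\begin{align}\label{picost}
\frac{1-r}{\beta+\pi/N}=\frac{(1-r)^2}{\beta(1-r)+r'}=\bar D(r).
\end{align}

\subsubsection{Proof of Theorem~\ref{thm1}}
Take $B=K$ and let every $h_t$ be the identity, so that $\gamma=0$. Choose $e$ and $c$ with $\frac cM=\pi$, and $T$ such that $F=\frac{NwT}{1-r}$ is an admissible integer. Then \eqref{conditions} holds, and \eqref{gridcost} equals \eqref{picost}. For $\frac1N\leq r<1$, the same construction with $e=0$ and $c=1$ has cost $1-r$.

\subsubsection{Proof of Theorem~\ref{thm3}(a)}
Place the whole cache in the first $NrF$ packets of each message, where the caching ratio is then $\frac1N$. On these packets, use the preceding scheme with $e=0$, $c=1$ and $T=r'F$. Retrieve the rest of each desired message by an independent run of the scheme in \cite{sj}, whose cost is below $\frac N{N-1}$ for a suitable packet length. The total cost is at most $(N-1)r+\frac N{N-1}(1-Nr)=\hat D(r)$.

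\subsubsection{Proof of Theorem~\ref{thm3}(b)}
Choose $e$ and $c$ with $\frac cM$ slightly below $\pi$. Then choose $\gamma>0$ so small that $\eta=1-\binom P2\gamma$ satisfies
\begin{align}\label{strict}
N\eta>1,\qquad\frac cM+P\gamma<\eta\pi,\qquad\frac{1-r}{\eta\,(\beta+\frac c{NM})}<\bar D(r)+\epsilon.
\end{align}
Take $B=\max(P,\lceil2/\gamma\rceil)$ and $T=\lceil\frac{(1-r)F}{Nw\eta}\rceil$. None of $M$, $B$, $w$, $\gamma$ depends on $K$. Once $F$ exceeds a constant, \eqref{strict} implies \eqref{conditions} and makes \eqref{gridcost} at most $\bar D(r)+\epsilon$.

It remains to find the maps $h_t$. Choose all their values independently and uniformly. By Hoeffding's inequality, two given messages collide more than $\gamma T$ times with probability at most $\exp(-\gamma^2T/2)$. Suitable maps therefore exist if $T\geq4\gamma^{-2}\ln K$. This holds for $F\geq\kappa\log K$ with $\kappa$ large.

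\subsection{Binary Sums for One Demand: Proof of Theorem~\ref{thm3}(c)}

For $\PP=\{\theta\}$ the grid is not needed. Let $M=L=Ne+c$, with $e,c\geq0$ chosen below. Each database returns $d$ binary sums, called rows. Fix a public array $a_{k,j}\in\ZZ_M$, $k\in[K]$, $j\in[d]$. The user draws independent uniform $s_k\in\ZZ_M$. It sends $s_{n,\theta}=s_\theta+ne$, and $s_{n,k}=s_k$ for $k\neq\theta$. At database $n$, message $k$ has one slot in row $j$ unless $a_{k,j}+s_{n,k}\in\{0,\dots,e-1\}$.

In each row, message $\theta$ is absent at no more than one database. Call the row clean if it is absent at none. This happens for $c$ of the $M$ values of $a_{\theta,j}$. Mark the undesired slots in clean rows, and fill all slots as in steps 1, 3 and 4 above. Every desired slot is decoded, either with the cache or by subtracting the answer in which $\theta$ is absent. The shifts seen by one database are uniform and determine its slots, so privacy follows as before.

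The slots can be filled if each message has between $(1-r)L/N$ and $(1-r)L$ slots at each database, of which at most $r'L$ are marked. Put $\xi=\sqrt{\ln(KL)/L}$, which is small when $\kappa$ is large. For a constant $\kappa_1$, let $e$ be the least integer with $\frac cM\leq\pi-\kappa_1\xi$, and set
\begin{align}
q=1-\frac eM=\beta+\frac\pi N-O(\xi),\qquad d=\Big\lceil\Big(\frac{1-r}N+2\xi\Big)\frac Lq\Big\rceil\leq2L.
\end{align}
For a uniformly random array and fixed shifts, the number of slots of a message is binomial with mean $qd$. The number of marked slots of $k\neq\theta$ is binomial with mean $qdc/M$. By Hoeffding's inequality, a deviation of more than $2\xi L$ in a given direction has probability at most $(KL)^{-4}$. We need both directions for the slots and only the upper one for the marked slots. Over all messages, pairs of messages and their shifts, these are at most $2KL+(KL)^2$ events, so some array avoids all of them.

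For this array, each message has at least $(1-r)L/N$ and at most $(1-r)L/N+5\xi L$ slots. At most $\frac{1-r}N(\pi-\kappa_1\xi)L+5\xi L$ are marked, which equals $r'L$ for $\kappa_1=\frac{5N}{1-r}$. By \eqref{picost}, the cost is at most $Nd/L=\bar D(r)+O(\xi)$.

\section{Converse Proof}

We first turn a scheme into set functions on the packets. Both inner bounds use only the properties of these functions.

\subsection{Rank Functions}

A \emph{rank function} is a nondecreasing submodular function $\rho$ on the subsets of $E$, with $\rho(\emptyset)=0$ and $\rho(\{u\})\leq1$ for all $u$. We write $\rho(C'|C)=\rho(C\cup C')-\rho(C)$. This quantity is nonincreasing in $C$ and is at most $|C'\setminus C|$. The wanted and the interfering packets are
\begin{align}
X=E_\PP\setminus\HH,\qquad U=E\setminus(E_\PP\cup\HH).
\end{align}

\begin{lemma}[Rank description of a scheme]\label{ranks}
A $\delta$-reliable scheme of cost $D$ defines, for each $\PP$, random rank functions $\rho,\rho_1,\dots,\rho_N$, jointly distributed with $\HH_{1:N}$, such that:
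\begin{enumerate}
\item[(i)] $\rho(C)-\rho(C')\geq\rho_n(C)-\rho_n(C')$ for $C'\subseteq C\subseteq E\setminus\HH$;
\item[(ii)] $\rho(C)\leq\sum_n\rho_n(C)$ for $C\subseteq E\setminus\HH$;
\item[(iii)] $\EE\,\rho(X|U)\geq PF(1-r-\delta)$;
\item[(iv)] the law of $(\HH_n,\rho_n)$ does not depend on $\PP$;
\item[(v)] $\sum_n\EE\,\rho_n(E)\leq PFD$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Fix the values of the queries and of $\HH_{1:N}$. The packets remain independent and uniform. Under this conditioning, put
\begin{align}
\rho(C)=\tfrac1bH(A_{1:N}|W_{E\setminus C}),\qquad\rho_n(C)=\tfrac1bH(A_n|W_{E\setminus C}).
\end{align}
For $u\notin C$, we have $\rho_n(\{u\}|C)=1-\frac1bH(W_u|A_n,W_{E\setminus(C\cup\{u\})})$, and likewise for $\rho$. This lies in $[0,1]$, is nonincreasing in $C$, and does not decrease when $A_n$ is replaced by $A_{1:N}$. Hence these are rank functions and (i) holds. Subadditivity of entropy gives (ii). Since $\rho(X|U)=|X|-\frac1bH(W_X|A_{1:N},Z)$, (iii) follows from \eqref{reliability}. The function $\rho_n$ is determined by $Q_n$, so (iv) follows from \eqref{privacy}. Finally, $\EE\,\rho_n(E)=\frac1bH(A_n|Q_n)$ gives (v).
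\end{Proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{converse1}

The converse in \cite{wbu} reveals whole messages to the user. We instead reveal those packets whose removal lowers the entropy of the answers most cheaply. Let $E^n=E\setminus\HH_n$. For $\mu\geq0$, define
\begin{align}
R(\mu)=\min_{C\subseteq U}\big[\mu\rho(C)+|U\setminus C|\big],\qquad
R_n(\mu)=\min_{C\subseteq E^n}\big[\mu\rho_n(C)+|E^n\setminus C|\big].
\end{align}
Let $C(\mu)$ and $C_n(\mu)$ be minimizers of least size, with ties broken by a fixed rule, and put $S_n(\mu)=E^n\setminus C_n(\mu)$. The functions $R$ and $R_n$ are concave, piecewise linear, nondecreasing, bounded, and zero at $\mu=0$. Except at finitely many $\mu$,
\begin{align}\label{derivative}
R'(\mu)=\rho(C(\mu)),\qquad R_n'(\mu)=\rho_n(C_n(\mu)).
\end{align}

\begin{lemma}[Interference lower bound]\label{interference}
For every $m\geq0$ and every realization,
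\begin{align}\label{pointwise}
m\rho(X|U)-PF(1-r)-KFr'\leq\sum_{n=1}^N\Big[\beta R_n(m)+\int_0^m|E_\PP\cap S_n(\mu)|\,d\mu\Big].
\end{align}
\end{lemma}

\begin{Proof}
Fix $\mu$ and write $C=C(\mu)$, $C_n=C_n(\mu)$. By (i), submodularity, and the optimality of $C_n$ against $C\cup C_n$, in this order,
\begin{align}
\mu[\rho(C)-\rho(C\cap C_n)]&\geq\mu[\rho_n(C)-\rho_n(C\cap C_n)]\notag\\
&\geq\mu[\rho_n(C\cup C_n)-\rho_n(C_n)]\geq|C\setminus C_n|.
\end{align}
So $C\cap C_n$ also attains $R(\mu)$. Since $C$ has least size, $C\subseteq C_n$ for every $n$. Using $C\subseteq U$ and (ii), we obtain
\begin{align}
\rho(X|U)+\rho(C)\leq\rho(X\cup C)\leq\sum_n\rho_n(X\cup C_n)\leq\sum_n\big[\rho_n(C_n)+|E_\PP\cap S_n(\mu)|\big].
\end{align}
Integrating over $[0,m]$ with \eqref{derivative} gives
\begin{align}\label{integrated}
m\rho(X|U)+R(m)\leq\sum_n\Big[R_n(m)+\int_0^m|E_\PP\cap S_n(\mu)|\,d\mu\Big].
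\end{align}
The set $C(m)$ is a candidate in the minimum that defines $R_n(m)$, and $\rho_n(C(m))\leq\rho(C(m))$ by (i). Therefore
\begin{align}
R_n(m)\leq R(m)+|E^n\setminus U|=R(m)+PF(1-r)+KFr'.
\end{align}
Averaging this over $n$ and substituting in \eqref{integrated} proves the lemma.
\end{Proof}

Now draw $\PP$ uniformly. The set $S_n(\mu)$ is a function of $(\HH_n,\rho_n)$, so by (iv) it is independent of $\PP$. Hence $\EE|E_\PP\cap S_n(\mu)|=\frac PK\EE|S_n(\mu)|$.

By the listed properties of $R_n$, we can write $R_n(\mu)=\sum_jy_j\min(\mu,\nu_j)$ with $y_j,\nu_j>0$. Since $R_n(\mu)\leq\mu\rho_n(E)$, we have $\sum_jy_j\leq\rho_n(E)$. By \eqref{derivative}, for almost every $\mu$,
\begin{align}
|S_n(\mu)|=R_n(\mu)-\mu R_n'(\mu)=\sum_{j:\,\nu_j<\mu}y_j\nu_j.
\end{align}
With $\bar\nu_j=\min(m,\nu_j)$ and $\lambda=\frac PKm$, it follows that
\begin{align}
\beta R_n(m)+\frac PK\int_0^m|S_n(\mu)|\,d\mu=\sum_jy_j\bar\nu_j\Big(\beta+\lambda-\frac PK\bar\nu_j\Big)\leq\frac{K(\beta+\lambda)^2}{4P}\,\rho_n(E).
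\end{align}
Take expectations in \eqref{pointwise}, apply (iii) and (v), and divide by $KF$. For every $\lambda\geq0$,
\begin{align}
\lambda(1-r-\delta)-\frac PK(1-r)-r'\leq\frac{(\beta+\lambda)^2}4\,D.
\end{align}
Put $\sigma=(\beta+\frac PK)(1-r)+r'$ and choose $\lambda=\frac{2\sigma}{1-r}-\beta$, which is positive. Letting $\delta\to0$ gives
\begin{align}\label{sigma}
D^*(r)\geq\frac{(1-r)^2}{(\beta+\frac PK)(1-r)+r'}.
\end{align}
Since $r'=\beta r$, this is \eqref{inner}.

\subsection{Proof of Theorem~\ref{thm4}}\label{converse2}

To beat the chord, a single answer must give the user more desired packets than the number of desired packets that are cached but hidden from that database. The next lemma shows that an answer of small rank can do so for only a few demands.

\begin{lemma}[Set-pair inequality]\label{setpair}
Let $\rho$ be a rank function with $\rho(E)\leq d$. Let $E_1,\dots,E_G$ and $U_1,\dots,U_G$ be subsets of $E$ with $|E_i|\leq f$ for all $i$, and $|E_i\setminus U_j|\leq a$ for all $i\neq j$, where $a\geq0$. Then
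\begin{align}
\frac1G\sum_{i=1}^G\rho(E_i|U_i)\leq a+3fG^{-\frac1{d+2}}.
\end{align}
\end{lemma}

\begin{Proof}
Put $\tau=G^{-1/(d+2)}$, and call $i$ \emph{heavy} if $\rho(E_i|U_i)>a+2\tau f$. Every term is at most $f$, so it suffices to show that fewer than $\tau G=\tau^{-(d+1)}$ indices are heavy. Suppose otherwise.

For $S\subseteq E$, let $I(S)$ be the set of heavy $i$ with $S\subseteq U_i$. Choose $S$ maximal under inclusion subject to
\begin{align}\label{spread}
|I(S)|\geq\tau^{\rho(S)}|I(\emptyset)|.
\end{align}
The empty set qualifies, so $S$ exists. Moreover, $|I(S)|\geq1/\tau$.

Fix $i\in I(S)$. For $u\in E_i$, let $x_u=\rho(\{u\}|S)\in[0,1]$, and let $z_u$ be the fraction of $j\in I(S)$ with $u\notin U_j$. Then
\begin{align}
\sum_{u\in E_i}x_u&\geq\rho(E_i|S)\geq\rho(E_i|U_i)>a+2\tau f,\\
\sum_{u\in E_i}z_u&=\frac1{|I(S)|}\sum_{j\in I(S)}|E_i\setminus U_j|\leq a+\tau f.
\end{align}
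Hence some $u\in E_i$ has $x_u-z_u>\tau$. In particular, $u\notin S$. By the convexity of $x\mapsto\tau^x$,
\begin{align}
\frac{|I(S\cup\{u\})|}{|I(S)|}=1-z_u\geq1-x_u+\tau x_u\geq\tau^{x_u}.
\end{align}
So $S\cup\{u\}$ also satisfies \eqref{spread}, which contradicts maximality.
\end{Proof}

Put $f=PF$. By (i) and (ii),
\begin{align}
\rho(X|U)\leq\sum_n\rho_n(X\cup U)-\frac1N\sum_n\rho_n(U)\leq\beta\sum_n\rho_n(E)+\frac1N\sum_n\rho_n(X|U).
\end{align}
If $\rho_n(E)>2f$ for some $n$, the first term on the right already exceeds $f\geq\rho(X|U)$, because $\beta\geq\frac12$. Thus, in every realization,
\begin{align}\label{truncated}
\rho(X|U)\leq\beta\sum_n\rho_n(E)+\frac1N\sum_n\rho_n(X|U)\,\mathbf1\{\rho_n(E)\leq2f\}.
\end{align}

Take $G=\lfloor K/P\rfloor$ disjoint demands $\PP_1,\dots,\PP_G$, and fix $n$. By (iv), we can draw $(\HH_n,\rho_n)$ once and then, for each $i$, draw a set $\HH^{(i)}$ from the conditional law of $\HH$ under demand $\PP_i$. Let
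\begin{align}
E_i=E_{\PP_i}\setminus\HH_n,\qquad U_i=E\setminus(E_{\PP_i}\cup\HH^{(i)}).
\end{align}
For $i\neq j$, the set $E_i\setminus U_j=E_{\PP_i}\cap(\HH^{(j)}\setminus\HH_n)$ has exactly $r'f$ elements. Under demand $\PP_i$ we have $U=U_i$ and $X\subseteq E_i$. We may therefore apply Lemma~\ref{setpair} to $\rho_n$, with $d=2f$ and $a=r'f$, whenever $\rho_n(E)\leq2f$.

Take expectations in \eqref{truncated}, average over the $G$ demands, and divide by $f$. With (iii) and (v), this gives
\begin{align}
1-r-\delta\leq\beta D+r'+3G^{-\frac1{2f+2}}.
\end{align}
Since $(1-r-r')/\beta=\hat D(r)$ and $\beta\geq\frac12$, letting $\delta\to0$ proves \eqref{inner_short}.

\section{Comparisons with Earlier Bounds and Other Models}

We first compare with \cite{wbu}. For $P=1$, $N=2$, $r=\frac18$ and $K\geq3$, the inner bound of \cite[Theorem~2]{wbu} equals $\frac{11}8$. Corollary~\ref{cor1} gives the limit $\frac{49}{32}$, which is larger by $\frac5{32}$. The worst-case gap in \cite{wbu} is therefore entirely due to the converse. In a large library, the scheme there has the right download cost, and what can be improved is its message length and the number of demands that it serves.

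We next compare with separate retrievals. Running our single-demand scheme $P$ times, on disjoint shares of the hidden packets, replaces $r'$ by $r'/P$ in the middle expression of \eqref{picost}. For $P\geq2$ the result is at least $\hat D(r)$. The gain over memory-sharing thus comes from using the same hidden packets for all demands.

Finally, in the model of \cite{unknown} no database knows any part of the cache. This corresponds to $\HH_n=\emptyset$ and $r'=r$, with $\HH$ still containing $rF$ packets of every message. The proofs of Lemma~\ref{grid} and of \eqref{sigma} apply unchanged. For $r\leq\frac1{N+1}$, where $\pi\leq1$, they show that the optimal cost tends to $\frac{N(1-r)^2}{N-1+r}$ as $P/K\to0$. In this range, partial knowledge raises the limiting cost by exactly the factor $1+\frac r{N-1}$, whatever the number of demands.

\section{Conclusion}

For PIR with partially known uncoded prefetching and $r\leq\frac1N$, we showed that the optimal cost per requested bit tends to $\frac N{N-1}(1-r)^2$ when $P/K\to0$. For fixed $N$, $P$ and $0<r<\frac1N$, the gain of this tradeoff over memory-sharing is fully available when $F/\log K\to\infty$, and it vanishes when $F/\log K\to0$.

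The results have some limits. We have not determined the optimal cost when $P/K$ is bounded away from zero, or when $F/\log K$ tends to a positive constant. Our constant in Theorem~\ref{thm3}(b) grows at least exponentially in $1/\epsilon$, although Theorem~\ref{thm3}(c) avoids this for one demand. Theorem~\ref{thm4} relies on the cache budget being fixed for each message, as it is in \cite{wbu}. Theorem~\ref{thm5} does not cover multiround schemes with short packets.

\section{Appendix}

\subsection{Multiround Schemes}

The user holds private randomness $\Omega$, which is independent of $W$ and determines $\HH_{1:N}$. All variables are discrete. In each of finitely many steps $i$, the user sends a query $Q_i$ to a predetermined database. The query is a function of $\PP$, $\Omega$, $Z$ and the earlier answers. The view $V_n$ of database $n$ consists of $\HH_n$ and its own queries and answers, and $V_n^{<i}$ is the part before step $i$. Its answer $A_i$ is a function of $(V_n^{<i},Q_i,W)$, and is a word of a binary prefix code determined by $(V_n^{<i},Q_i)$.

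Let $A$ be the list of all answers, and let $Y=(\Omega,Z,A)$. Privacy requires that the law of $(V_n,W)$ not depend on $\PP$. The scheme is $\delta$-reliable if $H(W_{E_\PP}|Y)\leq\delta PL$ for every $\PP$. Its cost is the expected total answer length divided by $PL$.

\subsection{Proof of Theorem~\ref{thm5}}

We may pass to a subsequence on which the costs converge to a finite $D$. It suffices to construct rank functions that satisfy (i)--(v) of Lemma~\ref{ranks} with $\delta=0$, since Sections~\ref{converse1} and~\ref{converse2} use nothing else.

Write $\bar C=E\setminus C$, and let $p(\cdot|\cdot)$ denote a conditional probability evaluated at the actual values. For $V\in\{Y,V_1,\dots,V_N\}$, define the normalized information density
\begin{align}
\imath_V(C)=|C|+\frac1b\log p(W_C|V,W_{\bar C})=\frac1b\log\frac{p(V|W)}{p(V|W_{\bar C})}.
\end{align}
Write $x\lesssim y$ if $\max(x-y,0)\to0$ in probability as $b\to\infty$. By Markov's inequality, $\frac1b\log\Gamma\lesssim0$ whenever $\Gamma\geq0$ and $\EE\,\Gamma\leq1$. This applies to every ratio of the form $p(J|J')/p(J|J',J'')$.

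For $u\notin C$, the chain rule gives
\begin{align}
\imath_V(C\cup\{u\})-\imath_V(C)=1+\frac1b\log p(W_u|V,W_{\bar C\setminus\{u\}}).
\end{align}
This increment is at most $1$. In the sense of $\lesssim$, it is nonnegative, it is nonincreasing in $C$, and it is at least as large for $Y$ as for $V_n$, which is a function of $Y$. Furthermore,
\begin{align}
|X|-\imath_Y(X\cup U)+\imath_Y(U)=-\frac1b\log p(W_X|Y)
\end{align}
is nonnegative and has mean at most $\delta PF$, which tends to zero.

It remains to obtain subadditivity. Fix $C$. Let $bd_n$ be the total length of the answers of database $n$, and put
\begin{align}
\phi_n=-\frac1b\sum_i\log p(A_i|V_n^{<i},Q_i,W_{\bar C}),
\end{align}
where $i$ runs over the steps addressed to database $n$. By the chain rule,
\begin{align}
\phi_n-\imath_{V_n}(C)=\frac1b\log\prod_i\frac{p(Q_i|V_n^{<i},W_{\bar C})}{p(Q_i|V_n^{<i},W)}.
\end{align}
Given $W$ and $\HH_n$, the product has mean at most $1$. Hence $\phi_n\lesssim\imath_{V_n}(C)$.

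On the event $C\cap\HH=\emptyset$, the pair $(\Omega,W_{\bar C})$ determines $Z$, so $\imath_Y(C)=-\frac1b\log p(A|\Omega,W_{\bar C})$. Given this pair, every query is determined by the earlier answers. For any $S\subseteq[N]$, Kraft's inequality then shows that
\begin{align}
\prod_{n\in S}2^{-b\phi_n}\prod_{n\notin S}2^{-bd_n}
\end{align}
sums to at most $1$ over the possible answer lists. Its ratio to $p(A|\Omega,W_{\bar C})$ has conditional mean at most $1$. Considering all $S$, we obtain on this event
\begin{align}\label{subadditive}
\imath_Y(C)\lesssim\sum_n\min\{\imath_{V_n}(C),d_n\}.
\end{align}

The vectors $(\HH_{1:N},\imath_Y,\imath_{V_1},\dots,\imath_{V_N},d_{1:N})$ have fixed dimension and are bounded in probability. Pass to a subsequence on which they converge in distribution for every $\PP$. In the limit, all the relations $\lesssim$ become almost sure inequalities. Define $\rho=\imath_Y$ and $\rho_n=\min\{\imath_{V_n},d_n\}$ there.

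Truncation at $d_n$ preserves rank functions and does not increase their increments, so (i) holds. Inequality \eqref{subadditive} gives (ii), and $\rho(X|U)=|X|$ gives (iii). The law of $(\HH_n,\imath_{V_n},d_n)$ is determined by that of $(V_n,W)$, which gives (iv). Finally, $\rho_n(E)\leq d_n$ and Fatou's lemma give (v).

\end{document}
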